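# A Short Proof of the Rank Separation between Determinant-Ratio and Nonsymmetric Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinant-ratio point processes (DRPPs) and nonsymmetric determinantal point processes (NDPPs) both model attraction as well as repulsion. Ishibashi, Kawashima and Hino showed that, with a shared repulsion component, attraction within $C$ clusters of sizes $m_1,\dots,m_C$ is realized by a DRPP of attraction rank $C$, while an NDPP needs at least $\sum_c\lfloor m_c/2\rfloor$ columns in each skew-symmetric factor. Their proof uses Pfaffians, counts perfect matchings, and treats even and odd clusters separately. We prove the full theorem without these steps. Adding one to every entry of a normalized cluster block gives the identity matrix modulo two, and the bound follows by comparing ranks. We also derive their bound for pair-specific attraction from the Cauchy–Schwarz inequality, without its sign hypothesis.

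## 1 Introduction

Determinantal point processes (DPPs) are distributions on the subsets of a ground set under which similar items seldom appear together (Macchi, 1975; Kulesza and Taskar, 2012). Two extensions also allow attraction. An NDPP adds a skew-symmetric matrix to the kernel (Gartrell et al., 2019), and a DRPP divides each weight by a second determinant (Ishibashi et al., 2026).

The two models can need very different ranks for the same interactions. For $N$ items in $C$ attracting clusters, rank $C$ suffices for a DRPP, whereas the rank of an NDPP with the same repulsion grows linearly in $N-C$. This is Theorem 2 of Ishibashi et al. (2026). We take it as their main theorem, since it is the separation announced in their abstract and tested in their experiments. Its only substantial step is a lower bound on the rank of an $m\times m$ skew-symmetric matrix $\mathbf T$ whose off-diagonal entries are arbitrary signs.

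In this work, we obtain that bound from the congruence

$$\mathbf T+\mathbf J\equiv\mathbf I\pmod 2,\qquad \mathbf J=\mathbf 1\mathbf 1^\top. \tag{1}$$

The left side has odd determinant and $\mathbf J$ has rank one, so $\operatorname{rank}\mathbf T\ge m-1$. A skew-symmetric matrix has even rank, so $\operatorname{rank}\mathbf T\ge2\lfloor m/2\rfloor$. The argument is the same for every $m$ and never evaluates $\det\mathbf T$, even modulo two.

We also shorten the proof of their Theorem 3, on pair-specific attraction. Their Theorem 1, the mixture representation, rests on a single Gaussian integral, and we neither use it nor claim to simplify it.

## 2 Related work

A skew-symmetric matrix with off-diagonal entries $\pm1$ is called the Seidel matrix of a tournament. Its rank is known to be $m$ for even $m$ and $m-1$ for odd $m$ (McCarthy and Benjamin, 1996). This fact contains the difficulty of the separation theorem, so we prove the part that we need.

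Ishibashi et al. (2026) derive it from Cayley's identity $\det\mathbf T=\operatorname{Pf}(\mathbf T)^2$. For even $m$, the Pfaffian is a sum of $(m-1)!!$ signs and is therefore odd. For odd $m$, they remove an item and return to the even case. We know of no other written proof of their theorem.

The shortest alternative that we know replaces the Pfaffian by the standard congruence $\mathbf T\equiv\mathbf J-\mathbf I\pmod 2$. One then evaluates $\det(\mathbf J-\mathbf I)=(-1)^{m-1}(m-1)$, as in Klanderman et al. (2024, Section 1). Familiar variants count derangements or square $\mathbf J-\mathbf I$ modulo two. Each version needs an auxiliary computation whose outcome depends on the parity of $m$, and then a reduction of odd clusters to even ones. In contrast, (1) lands on the identity matrix for every $m$, so both steps disappear. In their place we use subadditivity of rank and the textbook fact that skew-symmetric rank is even, which the original proof also invokes. This alternative is already short, so our saving over it is smaller than our saving over the Pfaffian proof.

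The shift by $\mathbf J$ is a classical device. For symmetric Seidel matrices, it underlies Neumann's theorem that an even integer eigenvalue is simple (see Lemmens and Seidel, 1973; Greaves et al., 2016, Theorem 2.2). For tournaments, Klanderman et al. (2024, Lemma 2.1) use $\mathbf T+\mathbf J=\mathbf I+2\mathbf M$, where $\mathbf M$ is the adjacency matrix, to prove that $\det\mathbf T=\det(\mathbf I+2\mathbf M)$ for even $m$. Our contribution is to apply Neumann's device to the NDPP kernel, where no determinant identity is needed.

## 3 Determinant-Ratio Point Process (DRPP)

Let $\Omega=\{1,\dots,N\}$. We write $\mathbf X[Y]$ for the principal submatrix of $\mathbf X$ indexed by $Y\subseteq\Omega$, with $\det\mathbf X[\emptyset]=1$. All matrices are real.

**Definition 1** (Ishibashi et al., 2026)**.** For symmetric positive definite $N\times N$ matrices $\mathbf K$ and $\mathbf S$, the DRPP draws $Y\subseteq\Omega$ with probability proportional to

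$$\tilde P(Y)=\frac{\det\mathbf K[Y]}{\det\mathbf S[Y]}.$$

The attraction kernel is in *standard form* with rank $r_S$ if

$$\mathbf S=\epsilon_S\mathbf I+\mathbf U\mathbf U^\top,\qquad \mathbf U\in\mathbb R^{N\times r_S},\quad 0<\epsilon_S<1,$$

and each row of $\mathbf U$ has squared norm $1-\epsilon_S$. The correlations of the kernels are $\rho^K_{ij}=K_{ij}/\sqrt{K_{ii}K_{jj}}$ and $\rho^S_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$.

## 4 Comparison of DRPP and NDPP

An NDPP has weights $\tilde P(Y)=\det\mathbf L[Y]$, where $\mathbf L=\mathbf H+\mathbf A$, the matrix $\mathbf H$ is symmetric positive semidefinite, and $\mathbf A$ is skew-symmetric. Its low-rank parameterization is

$$\mathbf A=\mathbf B\mathbf C^\top-\mathbf C\mathbf B^\top,\qquad \mathbf B,\mathbf C\in\mathbb R^{N\times r_A}.$$

In either model, the pairwise interaction of distinct items $i$ and $j$ is

$$\Gamma_{ij}=\frac{\tilde P(\{i,j\})\,\tilde P(\emptyset)}{\tilde P(\{i\})\,\tilde P(\{j\})}.$$

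Values above one mean attraction, and values below one mean repulsion.

**Clustered attraction.** Partition $\Omega$ into nonempty clusters $\Omega_1,\dots,\Omega_C$ of sizes $m_1,\dots,m_C$, and fix $0<\gamma_-\le1<\gamma_+$. The target interaction is

$$\Gamma^*_{ij}=\begin{cases}\gamma_+&\text{if $i$ and $j$ share a cluster},\\ \gamma_-&\text{otherwise}.\end{cases}$$

**Theorem 1** (Ishibashi et al., 2026, Theorem 2)**.** Put $\kappa=\sqrt{1-\gamma_-}$ and fix $\mathbf K=\mathbf H=(1-\kappa)\mathbf I+\kappa\mathbf 1\mathbf 1^\top$.

(i) Some DRPP with $\mathbf U\in\mathbb R^{N\times C}$ has $\Gamma_{ij}=\Gamma^*_{ij}$ for all $i\ne j$.

(ii) If an NDPP with $\mathbf B,\mathbf C\in\mathbb R^{N\times r_A}$ has $\Gamma_{ij}=\Gamma^*_{ij}$ for all $i\neq j$, then

$$r_A\ge\sum_{c=1}^C\left\lfloor\frac{m_c}{2}\right\rfloor\ge\frac{N-C}{2}.$$

*Proof.* See Appendix A.1. ∎

The proof also links the two parts. Let $\mathbf Z\in\{0,1\}^{N\times C}$ record cluster membership, and put $a=\sqrt{\gamma_+-\gamma_-}$. The DRPP in (i) takes $\mathbf U$ proportional to $\mathbf Z$. For the NDPP in (ii), applying (1) to all clusters at once gives $\mathbf A/a+\mathbf Z\mathbf Z^\top\equiv\mathbf I\pmod2$. Hence

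$$N=\operatorname{rank}\left(\mathbf A/a+\mathbf Z\mathbf Z^\top\right)\le 2r_A+C.$$

The columns of the NDPP factors $\mathbf B,\mathbf C$ and of the DRPP factor $\mathbf U$ must together span $\mathbb R^N$.

**Pair-specific attraction.** Let $G=(\Omega,E)$ be a simple graph. The target is now $\Gamma^*_{ij}=\gamma_{ij}>1$ on the edges and $\Gamma^*_{ij}=1$ on all other pairs.

**Theorem 2** (cf. Ishibashi et al., 2026, Theorem 3)**.**

(i) Every such target is realized by an NDPP with $\mathbf L=\mathbf I+\mathbf A$.

(ii) Let $i,j,k$ be distinct, $\gamma>2$ and $\delta\ge0$. Every DRPP with $\Gamma_{ij}\ge\gamma$, $\Gamma_{jk}\ge\gamma$ and $|\rho^K_{ik}|\le\delta$ satisfies

$$\Gamma_{ik}\ge\frac{\gamma^2}{4(\gamma-1)}\,(1-\delta^2).$$

*Proof.* See Appendix A.2. ∎

The original statement also assumes $\rho^S_{ij},\rho^S_{jk}\ge0$. Its proof expands a $3\times3$ determinant and makes a trigonometric substitution. One application of the Cauchy–Schwarz inequality replaces both steps.

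## 5 Conclusion

The rank separation for clustered attraction follows from one observation: each normalized block of the skew-symmetric kernel is a rank-one perturbation of a matrix with odd determinant. Like the original theorem, the result concerns exact interactions and a fixed symmetric part. The parity argument does not address approximate interactions or a freely chosen symmetric part.

## References

Gartrell, M., Brunel, V.-E., Dohmatob, E., and Krichene, S. (2019). Learning nonsymmetric determinantal point processes. In *Advances in Neural Information Processing Systems*, volume 32.

Greaves, G., Koolen, J. H., Munemasa, A., and Szöllősi, F. (2016). Equiangular lines in Euclidean spaces. *Journal of Combinatorial Theory, Series A*, 138:208–235. arXiv:1403.2155.

Ishibashi, H., Kawashima, T., and Hino, H. (2026). Generalized determinantal point processes for attraction and repulsion with distinct interaction kernels. arXiv:2610.12894.

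Klanderman, S., Montee, M., Piotrowski, A., Rice, A., and Shader, B. (2024). Determinants of Seidel tournament matrices. arXiv:2406.09697.

Kulesza, A. and Taskar, B. (2012). Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5(2–3):123–286.

Lemmens, P. W. H. and Seidel, J. J. (1973). Equiangular lines. *Journal of Algebra*, 24(3):494–512.

Macchi, O. (1975). The coincidence approach to stochastic point processes. *Advances in Applied Probability*, 7(1):83–122.

McCarthy, C. A. and Benjamin, A. T. (1996). Determinants of the tournaments. *Mathematics Magazine*, 69(2):133–135.

## A Proofs of theorems

For any matrix $\mathbf X$ with positive diagonal,

$$\frac{\det\mathbf X[\{i,j\}]}{X_{ii}X_{jj}}=1-\frac{X_{ij}X_{ji}}{X_{ii}X_{jj}}.$$

Apply this to $\mathbf K$ and $\mathbf S$, and to $\mathbf L=\mathbf H+\mathbf A$ when $\mathbf H$ has unit diagonal. It gives

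$$\Gamma^{\rm DRPP}_{ij}=\frac{1-(\rho^K_{ij})^2}{1-(\rho^S_{ij})^2},\qquad \Gamma^{\rm NDPP}_{ij}=1-H_{ij}^2+A_{ij}^2. \tag{2}$$

These formulas, the constructions in both parts (i), and the reduction to sign matrices follow Ishibashi et al. (2026).

### A.1 Proof of Theorem 1

Since $0\le\kappa<1$, the matrix $\mathbf K=\mathbf H$ is positive definite with unit diagonal.

**(i)** Put $\sigma=\sqrt{1-\gamma_-/\gamma_+}\in(0,1)$. Take $\epsilon_S=1-\sigma$ and $\mathbf U=\sqrt\sigma\,\mathbf Z$, where $Z_{ic}=1$ if $i\in\Omega_c$ and $Z_{ic}=0$ otherwise. Then $\mathbf S$ is in standard form with $r_S=C$. Its off-diagonal entries are $\sigma$ within clusters and $0$ between them. By (2), $\Gamma_{ij}$ equals $\gamma_-/(1-\sigma^2)=\gamma_+$ within clusters and $\gamma_-$ between them.

**(ii)** By (2), $A_{ij}^2=\Gamma^*_{ij}-\gamma_-$ for $i\ne j$. Thus $\mathbf A/\sqrt{\gamma_+-\gamma_-}$ is block diagonal, with one skew-symmetric block $\mathbf T_c$ per cluster whose off-diagonal entries are $\pm1$.

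The matrix $\mathbf T_c+\mathbf 1\mathbf 1^\top$ has $1$ on the diagonal and $0$ or $2$ elsewhere. It is congruent to $\mathbf I$ modulo two, so its determinant is odd and its rank is $m_c$. Since $\mathbf 1\mathbf 1^\top$ has rank one, $\operatorname{rank}\mathbf T_c\ge m_c-1$.

The rank of $\mathbf T_c$ is even. Indeed, $\mathbf T_c$ restricts to an invertible skew-symmetric operator on $\operatorname{im}\mathbf T_c=(\ker\mathbf T_c)^\perp$, and transposing shows that its determinant $d\ne0$ satisfies $d=(-1)^{\operatorname{rank}\mathbf T_c}d$. Hence $\operatorname{rank}\mathbf T_c\ge2\lfloor m_c/2\rfloor$.

Finally, the columns of $\mathbf A$ lie in the span of the $2r_A$ columns of $\mathbf B$ and $\mathbf C$. Therefore

$$2r_A\ \ge\ \operatorname{rank}\mathbf A\ =\ \sum_{c=1}^C\operatorname{rank}\mathbf T_c\ \ge\ 2\sum_{c=1}^C\left\lfloor\frac{m_c}2\right\rfloor\ \ge\ N-C.\qquad∎$$

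### A.2 Proof of Theorem 2

**(i)** Set $A_{ii}=0$, and $A_{ij}=-A_{ji}=\sqrt{\Gamma^*_{ij}-1}$ for $i<j$. The nonzero eigenvalues of each $\mathbf A[Y]$ form conjugate imaginary pairs, so all weights $\det(\mathbf I+\mathbf A[Y])$ are positive. By (2), $\Gamma_{ij}=1+A_{ij}^2=\Gamma^*_{ij}$.

**(ii)** Since $\mathbf S$ is positive definite, there are unit vectors $\mathbf w_p$ with $\rho^S_{pq}=\langle\mathbf w_p,\mathbf w_q\rangle$. By (2), both $|\rho^S_{ij}|$ and $|\rho^S_{jk}|$ are at least $\sqrt{1-1/\gamma}$. Let $s$ be the sign of $\rho^S_{ij}\rho^S_{jk}$. The Cauchy–Schwarz inequality gives

$$4\left(1-\frac1\gamma\right)\le\langle\mathbf w_i+s\mathbf w_k,\mathbf w_j\rangle^2\le\|\mathbf w_i+s\mathbf w_k\|^2\le2+2|\rho^S_{ik}|.$$

Thus $|\rho^S_{ik}|\ge1-2/\gamma>0$, and so $0<1-(\rho^S_{ik})^2\le4(\gamma-1)/\gamma^2$. Applying (2) again,

$$\Gamma_{ik}\ge\frac{\gamma^2}{4(\gamma-1)}\left(1-(\rho^K_{ik})^2\right)\ge\frac{\gamma^2}{4(\gamma-1)}\,(1-\delta^2).\qquad∎$$
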